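\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Inverse optimization problems that are as hard as linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a deviation vector of minimum $\ell_1$-norm that makes a given solution optimal for one or several weight functions. We prove that the inverse perfect matching problem in general graphs is as hard as linear programming, already with a single weight function taking values in $\{0,\pm1,\pm2\}$. More precisely, every rational polytope is affinely isomorphic to the set of optimal deviation vectors of an instance, and linear programming reduces to the problem in linear time. The same holds for shortest $s$-$t$ paths, bipartite perfect matchings and arborescences as soon as there are two weight functions. Hence all four problems are P-complete and their optimal solutions may need exponentially large denominators, and the integral versions of the last three are NP-hard. On the positive side, we show that the inverse problem with any number of weight functions is solvable in strongly polynomial time whenever the underlying problem is solvable in polynomial time. This answers two questions, on arborescences and on non-bipartite matchings, stated as open by B\'erczi, Mendoza-Cadena and Varga.
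\end{abstract}

\section{Introduction}

Consider a family $\cF$ of subsets of a finite set $S$, a member $F\in\cF$, and weight functions $w_1,\dots,w_k\in\R^S$. A vector $p\in\R^S$ is a \emph{feasible deviation vector} if $F$ minimizes each of $w_1-p,\dots,w_k-p$ over $\cF$. It is \emph{optimal} if, subject to this, $\|p\|_1$ is minimum. Finding an optimal deviation vector for $k=1$ is the classical inverse optimization problem under the $\ell_1$-norm. The version with $k\geq2$ is due to B\'erczi, Mendoza-Cadena and Varga~\cite{BMV}.

Much of the theory rests on the experience that the inverse of a well-behaved combinatorial problem is again well-behaved: it reduces to flows or to a greedy procedure, and its optimum is integral and obeys a combinatorial min-max formula. Two cases have not fitted this pattern. One is that of perfect matchings in non-bipartite graphs, and the other is that of multiple weight functions. We show that in both cases the inverse problem can express an arbitrary linear program.

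\paragraph{Previous work.}
For a single weight function, combinatorial algorithms are known for the inverse shortest path, bipartite matching and matroid intersection problems, see \cite{AO,CL} and the survey~\cite{Heu}. Frank and Hajdu~\cite{FH} found a min-max formula for arborescences, and Frank and Murota~\cite{FM} gave a general one based on box-total dual integrality. Ahuja and Orlin~\cite{AO} observed that, by the ellipsoid method, the inverse of a polynomially solvable problem is polynomially solvable.

Liu and Zhang~\cite{LZ} studied perfect matchings in non-bipartite graphs. They obtained a strongly polynomial algorithm for the $\ell_\infty$-norm, but only a weakly polynomial one, through the ellipsoid method, for the $\ell_1$-norm. The existence of a strongly polynomial algorithm for the latter is described in~\cite{BMV} as a major open problem of the area. The Newton-type method of~\cite{BMV2} handles arbitrary families $\cF$, but for bottleneck objectives such as the $\ell_\infty$-norm.

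For multiple weight functions, B\'erczi, Mendoza-Cadena and Varga~\cite{BMV} derived fractional min-max formulas for shortest $s$-$t$ paths, bipartite perfect matchings and arborescences. They solved the first two problems by linear programming, and asked whether an optimal deviation vector can be found efficiently for the third. For each problem they gave an instance with optimum $3/2$, and on this basis considered purely combinatorial algorithms unlikely.

Several other structured linear programs are known to be as hard as general ones. These include two-commodity flows (Itai~\cite{Itai}, and Ding, Kyng and Zhang~\cite{DKZ} with a nearly linear time reduction), three-way transportation problems (De Loera and Onn~\cite{DO}), and the usual relaxations of several NP-hard problems (Pr\r{u}\v{s}a and Werner~\cite{PW}). We borrow from these papers the form of our main statements, as well as the first step of the proofs, in which coefficients are removed by binary expansion.

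\paragraph{Our results.}
We call a class of instances \emph{universal} if every system $Ax=b$, $x\in[0,1]^d$ can be translated in linear time into an instance of the class whose optimum tells whether the system is solvable, and whose optimal deviation vectors, in the solvable case, are in bijection with the solutions. The bijection just reads off the absolute values of $d$ coordinates; the formal definition is in Section~\ref{sec:represent}. Our main result is that the following four problems are universal:
\begin{itemize}[itemsep=0pt]
\item the inverse perfect matching problem with \emph{one} weight function (Theorem~\ref{thm:matching});
\item the inverse bipartite perfect matching problem with two weight functions (Theorem~\ref{thm:bipartite});
\item the inverse shortest $s$-$t$ path problem with two weight functions (Theorem~\ref{thm:path});
\item the inverse arborescence problem with two weight functions (Theorem~\ref{thm:arb}).
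\end{itemize}
Thus an algorithm for any of them, combinatorial or not, solves general linear programs in the same time, measured in the bit size of the program. We are not aware of an earlier classical inverse problem with a single weight function that was shown to have this property. The number of weight functions is best possible, since with one integral weight function the last three problems always have an integral optimum~\cite{BMV,FH}.

We also give a strongly polynomial algorithm for every $k$ and every family $\cF$ over which one can optimize in polynomial time (Theorem~\ref{thm:strong}). This answers both algorithmic questions above. It is obtained from known tools, namely the argument of~\cite{AO} and the preprocessing of Frank and Tardos~\cite{FT}, and it is not combinatorial. The dynamic pricing problem~\cite{CEFF,BKK} that motivated~\cite{BMV} is not settled here.

\medskip

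Section~\ref{sec:prelim} collects the tools that we use, and Section~\ref{sec:strong} contains the algorithm. In Section~\ref{sec:represent} we define universality and bring linear systems into two normal forms. Sections~\ref{sec:matching}, \ref{sec:path} and~\ref{sec:arb} treat matchings, paths and arborescences, and Section~\ref{sec:cons} lists the consequences.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $[k]$ for $\{1,\dots,k\}$, $X\sd Y$ for the symmetric difference of $X$ and $Y$, and $f(X)$ for $\sum_{s\in X}f(s)$. Paths and cycles do not repeat vertices. An $r$-arborescence of a digraph is a spanning tree directed away from~$r$.

\paragraph{Deviation vectors.}
Let $I=(S,\cF,F,\{w_i\}_{i=1}^k)$ be an instance. Given $p\in\R^S$, put $q(s)=p(s)$ for $s\in F$ and $q(s)=-p(s)$ for $s\in S-F$. Then $p(F)-p(F')=q(F\sd F')$, so $p$ is feasible if and only if
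\begin{equation}\label{eq:cover}
q(F\sd F')\geq w_i(F)-w_i(F')\qquad\text{for all $F'\in\cF$ and $i\in[k]$.}
\end{equation}
Raising a negative entry of $q$ to zero preserves~\eqref{eq:cover} and decreases the norm. Therefore $q=|p|$ for every optimal $p$. We call a vector $q\in\R_+^S$ satisfying~\eqref{eq:cover} a \emph{cover} of $I$. Up to the above change of signs, the optimal deviation vectors are the covers minimizing $q(S)$. We denote this minimum by $\opt(I)$.

\paragraph{Potentials.}
We need the following classical fact, see \cite[Theorem~8.2]{Sch}. Loops and parallel arcs are allowed.

\begin{thm}[Gallai]\label{thm:gallai}
If a digraph with arc lengths $\ell$ has no directed cycle of negative length, then there is a function $\eta$ on its vertices such that $\eta_v-\eta_u\leq\ell(uv)$ for every arc $uv$.
\end{thm}

\paragraph{Algorithmic tools.}
An algorithm is \emph{strongly polynomial} if the number of its arithmetic operations is polynomial in the number of input numbers, and all numbers that it computes have size polynomial in the size of the input. The next two results are from \cite[Theorem~6.4.9]{GLS} and~\cite{FT}.

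\begin{thm}[Gr\"otschel, Lov\'asz and Schrijver]\label{thm:gls}
Let $Q\subseteq\R^n$ be a polyhedron defined by rational inequalities of encoding length at most $\varphi$ each, and given by a separation oracle. Then a rational linear function can be minimized over $Q$ in oracle time polynomial in $n$, $\varphi$ and the encoding length of the function.
\end{thm}

\begin{thm}[Frank and Tardos]\label{thm:ft}
Given $w\in\Q^m$ and a positive integer $\Delta$, one can compute $v\in\Z^m$ with $\|v\|_\infty\leq2^{4m^3}\Delta^{m(m+2)}$ such that $\sign(b\cdot v)=\sign(b\cdot w)$ for all $b\in\Z^m$ with $\|b\|_1<\Delta$. The number of arithmetic operations is polynomial in $m$ and $\log\Delta$, and the numbers involved have size polynomial in the input size.
\end{thm}

\section{A strongly polynomial algorithm}\label{sec:strong}

In~\eqref{eq:cover} the weights appear only on the right-hand side. A suitably chosen optimal cover is therefore a piecewise linear function of the weights, and we recover its value from its values at small integer points of the same piece.

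\begin{thm}\label{thm:strong}
Suppose that a minimum weight member of $\cF$ can be found in polynomial time for every rational weight function. Then, given $F\in\cF$ and $w_1,\dots,w_k\in\Q^S$, an optimal deviation vector can be found in strongly polynomial time. In particular, this holds for arborescences and for perfect matchings in arbitrary graphs.
\end{thm}

\begin{proof}
Let $S=\{s_1,\dots,s_n\}$ and regard $w=(w_1,\dots,w_k)$ as a vector of length $kn$. The covers form a nonempty polyhedron $Q(w)\subseteq\R_+^S$. Let $\psi(w)$ be the point of $Q(w)$ for which $(q(S),q(s_1),\dots,q(s_n))$ is lexicographically minimal. It is an optimal cover and a vertex of $Q(w)$.

To separate a vector $q\geq0$ from $Q(w)$, it suffices to minimize $w_i-p$ over $\cF$ for each $i$, where $p$ corresponds to $q$. Hence $n+1$ applications of Theorem~\ref{thm:gls}, each on the optimal face of the previous one, compute $\psi(w)$ in polynomial time. We will use this procedure only for integer vectors whose encoding length is polynomial in $n$ and $k$.

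Set $\Delta=(n+2)!$. Call $b\in\Z^{kn}$ \emph{short} if $\|b\|_1<\Delta$, and call $w'$ \emph{equivalent} to $w$ if $\sign(b\cdot w')=\sign(b\cdot w)$ for every short $b$.

\begin{claim}\label{cl:linear}
There is a linear map $\Lambda$ such that $\psi(w')=\Lambda w'$ for every $w'$ equivalent to $w$.
\end{claim}

\begin{proof}
Each constraint of $Q(w)$, including nonnegativity, has the form $a\cdot q\geq c\cdot w$, where $a$ is a $0$-$1$ vector, $c$ is an integer vector with $\|c\|_1\leq n$, and neither depends on $w$. Choose $n$ linearly independent constraints that are tight at $\psi(w)$, write them as $Bq\geq Cw$, and let $\Lambda=B^{-1}C$. For any constraint,
\[
\det(B)\,(a\cdot\Lambda w'-c\cdot w')=b\cdot w',\qquad\text{where } b^{\top}=a^{\top}\operatorname{adj}(B)\,C-\det(B)\,c^{\top}.
\]
The entries of $a^{\top}\operatorname{adj}(B)$ are determinants of $0$-$1$ matrices of order $n$. Thus $\|b\|_1\leq n^2\,n!+n\,n!<\Delta$. It follows that $\Lambda w'\in Q(w')$, and that the same constraints are tight at $\Lambda w'$ as at $\Lambda w=\psi(w)$. So the two points have the same cone of feasible directions. Lexicographic minimality depends only on this cone, hence $\Lambda w'=\psi(w')$.
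\end{proof}

We may assume $w\neq0$, as $\psi(0)=0$. Let $r^1=w$. As long as $r^j\neq0$, apply Theorem~\ref{thm:ft} to $r^j$ and $\Delta$ to obtain $v^j$. Since unit vectors are short, $v^j$ and $r^j$ have the same support. Put $r^{j+1}=r^j-\lambda_jv^j$, where $\lambda_j$ is chosen so that one more coordinate becomes zero. After at most $kn$ steps we get $w=\sum_j\lambda_jv^j$.

Let $T=\Delta\max_j\|v^j\|_\infty$ and let $b$ be short. If $b\cdot w=0$, then $b\cdot r^j=b\cdot v^j=0$ for all $j$ by induction. Otherwise $b\cdot v^1$ is a nonzero integer of the same sign as $b\cdot w$, while $|b\cdot v^j|<T$. Therefore $Tv^1$ and all the vectors $Tv^1+v^j$ are equivalent to $w$, and Claim~\ref{cl:linear} gives
\[
\psi(w)=\sum_j\lambda_j\Lambda v^j=\sum_j\lambda_j\big(\psi(Tv^1+v^j)-\psi(Tv^1)\big).
\]
The right-hand side needs at most $kn+1$ evaluations of $\psi$, at integer vectors of encoding length polynomial in $n$ and $k$. Finally, $r^{j+1}$ is obtained from $r^j$ by a rational linear map of encoding length polynomial in $n$ and $k$, so all the $r^j$ and $\lambda_j$ have polynomial size.
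\end{proof}

\begin{rem}
When $\cF$ consists of the bases of a matroid, none of this machinery is needed. A basis is optimal if no single exchange improves it, so~\eqref{eq:cover} reduces to $q(f)+q(e)\geq\max_i\,(w_i(f)-w_i(e))$ for those $f\in F$ and $e\in S-F$ for which $F-f+e$ is a basis. As in the known case $k=1$ (see e.g.~\cite{BMS}), this is the dual of a weighted bipartite matching problem, and it has an integral optimum for integral weights.
\end{rem}

\section{Representing polytopes by deviation vectors}\label{sec:represent}

From now on,
\[
K=\{x\in[0,1]^d\mid Ax=b\},
\]
where $A$ and $b$ are integral and are given by their nonzero entries. By adding slack variables, translating and scaling, one sees that every rational polytope is affinely isomorphic to such a set. The \emph{size} $L$ of the system is the number of its rows and columns plus the sum of $\lceil\log_2(|a|+1)\rceil$ over the entries $a$ of $A$ and $b$. The running times of reductions refer to a random access machine with words of $O(\log L)$ bits.

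An instance $I$, together with an integer $N$ and elements $s_1,\dots,s_d\in S$, \emph{represents} $K$ if $\opt(I)\geq N$ and
\[
q\mapsto(q(s_1),\dots,q(s_d))
\]
is a bijection from the set of covers with $q(S)=N$ onto $K$. In this case $K\neq\emptyset$ if and only if $\opt(I)=N$, and then the set of optimal deviation vectors is affinely isomorphic to $K$. A class of instances is \emph{universal} if a representation of any $K$ by an instance of the class can be constructed in $O(L)$ time.

\subsection{Midpoint systems}

A \emph{midpoint system} has variables $\eta_j\in[0,1]$ for $j\in J$, two of which are fixed as $\eta_0=0$ and $\eta_1=1$, and equations of the form $\eta_i+\eta_j=2\eta_l$. The three indices need not be distinct.

\begin{lem}\label{lem:midpoint}
One can construct in $O(L)$ time a midpoint system whose variables include $x_1,\dots,x_d$, such that restriction to these variables is a bijection from its solutions onto $K$.
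\end{lem}

\begin{proof}
Consider one row of $Ax=b$. Write its constant as a multiple of $\eta_1$, rearrange it so that both sides have nonnegative coefficients, and add $\eta_0$ to both sides. After expanding the coefficients in binary, each side is a sum of terms $2^h\eta_j$; we call $h$ the level of such a term. Let $t$ be the number of terms and $h_0$ the highest level.

For $h=0,\dots,H-1$, where $H=h_0+\lceil\log_2t\rceil$, do the following on both sides. If the number of terms of level $h$ is odd, add the term $2^h\eta_0$. Then pair up the terms of level $h$, and replace each pair $2^h\eta_i+2^h\eta_j$ by $2^{h+1}\eta_l$, where $\eta_l$ is a new variable defined by $\eta_i+\eta_j=2\eta_l$.

No round increases the number of terms. After $h_0$ rounds all terms have the same level, and each later round halves their number on each side, rounding up. So the row ends up as $2^H\eta_i=2^H\eta_j$, which we write as $\eta_i+\eta_i=2\eta_j$. At most $2H$ terms were added and each replacement removes one, so there are at most $t+2H$ new variables. This is linear in the size of the row. The new variables are determined by $x$, and being repeated midpoints, they lie in $[0,1]$ whenever $x\in[0,1]^d$.
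\end{proof}

\subsection{Covering schemes}

For two weight functions we use a second normal form. A \emph{covering scheme} consists of a set $U=\{u_1,v_1,\dots,u_N,v_N\}$ and two kinds of subsets $R\subseteq U$, each with a \emph{demand} $\rho(R)$.
\begin{itemize}
\item The \emph{pairs} are the sets $\{u_j,v_j\}$ for $j\in[N]$, and the sets $\{u_j,v_{j+1}\}$ for certain indices $j$ called \emph{links}. Every pair has demand~$1$.
\item The \emph{blocks} $R_1,\dots,R_m$ partition $U$ into sets of size $2$ or $3$, none of which contains a pair. Their demands belong to $\{1,2\}$ and add up to $N$.
\end{itemize}
A \emph{solution} of the scheme is a vector $q\in\R_+^U$ with $q(U)=N$ and $q(R)\geq\rho(R)$ for all pairs and blocks $R$. Both the pairs $\{u_j,v_j\}$ and the blocks partition $U$ with total demand $N$, so every solution satisfies
\begin{equation}\label{eq:tight}
q(u_j)+q(v_j)=1\ \text{ for all $j$},\qquad q(R)=\rho(R)\ \text{ for all blocks $R$}.
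\end{equation}

\begin{lem}\label{lem:scheme}
One can construct in $O(L)$ time a covering scheme and $d$ elements of $U$ such that restriction to these elements is a bijection from the solutions of the scheme onto $K$. Moreover, every solution satisfies $q(u_j)=q(u_{j+1})$ for every link $j$.
\end{lem}

\begin{proof}
A \emph{literal} is a variable or one minus a variable. In the first step we rewrite the system of Lemma~\ref{lem:midpoint} so that each equation says that two or three literals add up to~$1$. The two constants are expressed by $\eta_0+\eta_1=1$ and $\eta_0+\eta_0+\eta_1=1$. For each $j\in J$ we introduce $\theta_j=\eta_j/2$ through $\theta_j+\theta_j+(1-\eta_j)=1$, and we replace $\eta_i+\eta_j=2\eta_l$ by $\theta_i+\theta_j+(1-\eta_l)=1$. Every variable now occurs in some equation, and no equation contains both literals of a variable.

In the second step we replace the variables by copies $z_1,\dots,z_N$. A variable with $t$ occurrences gets $t+2$ consecutive copies. The $t$ inner copies are substituted for the occurrences, and we add the equation $z_{\rm last}+(1-z_{\rm first})=1$ for the two outer ones. Thus each copy occurs in exactly one equation. An index $j$ is a link if $z_j$ and $z_{j+1}$ are copies of the same variable.

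Let $u_j$ stand for the literal $z_j$ and $v_j$ for the literal $1-z_j$. An equation with $r$ literals gives two blocks: the set of its literals, with demand $1$, and the set of the opposite literals, with demand $r-1$. The blocks partition $U$ and have total demand $N$. No block contains a pair, because no equation of the first step contains both literals of a variable, and the outer copies of a variable are not consecutive.

Given a solution $q$, set $z_j=q(u_j)$. By~\eqref{eq:tight}, we have $q(v_j)=1-z_j$ and all equations hold. The pair of a link $j$ gives $z_j\geq z_{j+1}$. As $z_{\rm last}=z_{\rm first}$, all copies of a variable are equal. Conversely, every solution of the system of the first step gives a solution of the scheme in this way. For each of $x_1,\dots,x_d$ we distinguish the element $u_j$ of one of its copies.
\end{proof}

The following criterion will be used for all three problems with two weight functions.

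\begin{lem}\label{lem:criterion}
Take the scheme of Lemma~\ref{lem:scheme}, and let $I$ be an instance with $U\subseteq S$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item there are $S_1,S_2\subseteq S$ with $S_1\cap S_2=U$ such that $q(S_1)\geq N$ and $q(S_2)\geq N$ for every cover $q$;
\item for each pair or block $R$ there are $F'\in\cF$ and $i$ with $(F\sd F')\cap U=R$ and $w_i(F)-w_i(F')=\rho(R)$;
\item every solution of the scheme, extended by zeros, is a cover.
\end{enumerate}
Then the covers with $q(S)=N$ are exactly the solutions of the scheme extended by zeros, and $I$ represents $K$.
\end{lem}

\begin{proof}
By (a), $\opt(I)\geq N$, and a cover with $q(S)=N$ vanishes outside $S_1$ and outside $S_2$, hence outside $U$. By (b), it is then a solution of the scheme. The converse is (c).
\end{proof}

\section{Inverse perfect matching problem}\label{sec:matching}

In this section $S$ is the edge set of a graph, $\cF$ is the family of its perfect matchings, and the input solution is denoted by $M$. The symmetric difference of two perfect matchings is a disjoint union of alternating cycles. Hence $q\geq0$ is a cover if and only if
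\begin{equation}\label{eq:cycle}
q(C)+w_i(C-M)-w_i(C\cap M)\geq0
\end{equation}
for every $M$-alternating cycle $C$ and every $i$.

\subsection{Inverse perfect matching problem with one weight function}

In a bipartite graph, condition~\eqref{eq:cycle} for one weight function is certified by potentials that are subject only to difference constraints. The construction below uses an odd cycle to create two routes out of the same vertex whose lengths can be traded against each other. This imposes the inequality $\eta_i+\eta_j\leq2\eta_l$ on the potentials, and a mirror image imposes the reverse inequality.

\begin{thm}\label{thm:matching}
The inverse perfect matching problem with a single weight function taking values in $\{0,\pm1,\pm2\}$ is universal.
\end{thm}

\begin{proof}
Take the midpoint system of Lemma~\ref{lem:midpoint}. For each $h\in[d]$, add a variable $x_h^*\in[0,2]$ and the equation $x_h+x_h^*=2\eta_1$. The solutions of the extended system are still in bijection with $K$. We keep the notation $\eta_j$, $j\in J$, for its variables. Apart from the equations and $\eta_0=0$, the system consists of bounds $f_j\leq\eta_j\leq g_j$ for $j\neq0$, where $f_j,g_j\in\{0,1,2\}$ and $f_1=g_1=1$.

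\medskip\noindent\emph{The graph.}
For each $j\in J$ take two \emph{terminals} $j^-$ and $j^+$, joined by an edge of $M$. For $j\neq0$ add the \emph{bound edges} $0^+j^-$ of weight $g_j$ and $j^+0^-$ of weight $-f_j$. For each equation $\eta_i+\eta_j=2\eta_l$ and each sign $\sigma\in\{+,-\}$, add a \emph{gadget} on six new vertices $s,t,a,b,a',b'$, shown in Figure~\ref{fig:gadget}. It consists of
\begin{itemize}[itemsep=0pt]
\item the edges $st$, $aa'$ and $bb'$, which belong to $M$;
\item the edges $ta$, $tb$ and $ab$ of weight $0$, and the edge $a'b'$ of weight $-2$;
\item the \emph{attachments} $l^{\sigma}s$ of weight $-1$, and $a'i^{-\sigma}$ and $b'j^{-\sigma}$ of weight $0$.
\end{itemize}
All edges of $M$ have weight $0$. Define the \emph{length} of an edge $e$ as $w(e)+q(e)$. By~\eqref{eq:cycle}, a vector $q\geq0$ is a cover if and only if no alternating cycle has negative length.

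\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.15,
 v/.style={draw,circle,minimum size=20,inner sep=1},
 term/.style={draw,rectangle,minimum size=20,inner sep=2}]
\node[term] (l) at (0,0) {$l^{\sigma}$};
\node[v] (s) at (1.6,0) {$s$};
\node[v] (t) at (3.1,0) {$t$};
\node[v] (a) at (4.5,0.9) {$a$};
\node[v] (b) at (4.5,-0.9) {$b$};
\node[v] (aa) at (6.3,0.9) {$a'$};
\node[v] (bb) at (6.3,-0.9) {$b'$};
\node[term] (i) at (8,0.9) {$i^{-\sigma}$};
\node[term] (j) at (8,-0.9) {$j^{-\sigma}$};
\draw (l) -- (s) node[midway,above] {$-1$};
\draw[line width=2pt] (s) -- (t);
\draw (t) -- (a);
\draw (t) -- (b);
\draw (a) -- (b);
\draw[line width=2pt] (a) -- (aa);
\draw[line width=2pt] (b) -- (bb);
\draw (aa) -- (bb) node[midway,right] {$-2$};
\draw (aa) -- (i);
\draw (bb) -- (j);
\end{tikzpicture}
\caption{The gadget of the equation $\eta_i+\eta_j=2\eta_l$ and the sign $\sigma$. The edges of $M$ are drawn in bold, terminals are drawn as boxes, and unlabelled edges have weight $0$.}
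\label{fig:gadget}
\end{figure}

Let $N$ be twice the number of gadgets. The \emph{square} $a,a',b',b$ of a gadget is an alternating cycle of weight $-2$, and the squares are disjoint. Hence every cover has total value at least $2$ on each square, and at least $N$ altogether.

For a solution $\eta$ of the system, define $q_\eta$ in each gadget by
\begin{equation}\label{eq:qeta}
q_\eta(aa')=1+\sigma(\eta_i-\eta_l),\qquad q_\eta(bb')=1+\sigma(\eta_j-\eta_l),
\end{equation}
and let $q_\eta$ vanish on all other edges. The two values in~\eqref{eq:qeta} add up to $2$. They are nonnegative, because $|\eta_i-\eta_l|=|\eta_j-\eta_l|=|\eta_i-\eta_j|/2\leq1$. In particular, $q_\eta(S)=N$.

\begin{claim}\label{cl:sound}
Every cover $q$ with $q(S)=N$ equals $q_\eta$ for some solution $\eta$.
\end{claim}

\begin{proof}
Such a cover has total value exactly $2$ on each square and vanishes elsewhere. We define a digraph on $J$ in which every arc $uv$ stands for an alternating path from $u^+$ to $v^-$ and inherits its length. The bound edges give an arc from $0$ to $j$ of length $g_j$ and an arc from $j$ to $0$ of length $-f_j$. In a gadget, consider the paths
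\begin{equation}\label{eq:routes}
l^\sigma,s,t,a,a',i^{-\sigma}\qquad\text{and}\qquad l^\sigma,s,t,b,b',j^{-\sigma},
\end{equation}
whose lengths are $q(aa')-1$ and $q(bb')-1$. They give arcs from $l$ to $i$ and $j$ if $\sigma=+$, and arcs from $i$ and $j$ to $l$ if $\sigma=-$.

The two arcs of a gadget have a common tail or a common head, so a directed cycle uses at most one of them. Therefore the paths belonging to the arcs of a directed cycle, together with the edges $u^-u^+$ of its vertices, form an alternating cycle of the same length. This length is nonnegative, as $q$ is a cover. Let $\eta$ be given by Theorem~\ref{thm:gallai}, shifted so that $\eta_0=0$. The arcs of the bound edges show that $f_j\leq\eta_j\leq g_j$, and those of a gadget show that
\begin{equation}\label{eq:two}
\sigma(\eta_i-\eta_l)\leq q(aa')-1,\qquad\sigma(\eta_j-\eta_l)\leq q(bb')-1.
\end{equation}
Adding these, we obtain
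\[
\sigma(\eta_i+\eta_j-2\eta_l)\leq q(aa')+q(bb')-2\leq0.
\]
Each equation has a gadget for both signs. Thus $\eta_i+\eta_j=2\eta_l$, and equality holds throughout in both gadgets. In particular, \eqref{eq:two} holds with equality and $q(ab)=q(a'b')=0$. Hence $q=q_\eta$.
\end{proof}

\begin{claim}\label{cl:complete}
For every solution $\eta$, the vector $q_\eta$ is a cover.
\end{claim}

\begin{proof}
Define $y(j^\sigma)=\sigma(1-\eta_j)$ on the terminals. Then $|y|\leq1$ and $y(j^-)+y(j^+)=0$. Let $C$ be an alternating cycle. If $C$ contains no terminal, then it lies within one gadget. It avoids $s$, and hence also $t$, so it is the square and has length $0$.

Otherwise delete from $C$ the edges of the form $j^-j^+$. What remains is a collection of alternating paths between terminals. Each of them is a bound edge, or has all its inner vertices in one gadget. We show that such a path with ends $\alpha$ and $\beta$ has length at least $y(\alpha)+y(\beta)$.
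\begin{itemize}
\item For the two bound edges of $j$, this says $g_j\geq\eta_j$ and $-f_j\geq-\eta_j$.
\item Suppose that the path uses the attachment at $s$. Up to symmetry it starts as $l^\sigma,s,t,a,a'$. It cannot continue with $b',b$, since the other neighbours of $b$ have already been visited. So it is one of the paths~\eqref{eq:routes}, and its length is $q_\eta(aa')-1=\sigma(\eta_i-\eta_l)=y(l^\sigma)+y(i^{-\sigma})$.
\item Suppose that the path uses the attachments at $a'$ and $b'$. It avoids $s$, and hence also $t$, so it is $i^{-\sigma},a',a,b,b',j^{-\sigma}$. Its length is $2\geq y(i^{-\sigma})+y(j^{-\sigma})$.
\end{itemize}
Now sum over the paths. Each deleted edge has length $0$ and contributes $y(j^-)+y(j^+)=0$ to the lower bound, so the length of $C$ is nonnegative.
\end{proof}

By the two claims, the covers of total value $N$ are exactly the vectors $q_\eta$. For $h\in[d]$, let $s_h$ be the edge $aa'$ in the gadget of the equation $x_h+x_h^*=2\eta_1$ and the sign $+$. Then $q_\eta(s_h)=1+x_h-\eta_1=x_h$. Since $x$ determines $\eta$, the instance represents $K$. It is constructed in $O(L)$ time.
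\end{proof}

\begin{rem}\label{rem:value}
The optimum value itself may have an exponentially large denominator. Apply the construction to the unsolvable midpoint system consisting of $\eta_j+\eta_0=2\eta_{j+1}$ for $j\in[r]$ and $\eta_{r+1}+\eta_{r+1}=2\eta_0$. The graph has $O(r)$ edges, and $\opt(I)>N$ by Claim~\ref{cl:sound}. Now take $\eta_0=0$ and $\eta_j=2^{1-j}$ for $j\geq1$, and define $q$ by~\eqref{eq:qeta}, except that both values are raised to $1$ in the gadget of the last equation and the sign $-$. Then $q(aa')+q(bb')\geq2$ in every gadget, and the proof of Claim~\ref{cl:complete} shows that $q$ is a cover. Thus $N<\opt(I)\leq N+2^{1-r}$. Consequently, the problem has no min-max formula whose values, for integral weights, are multiples of a fixed fraction.
\end{rem}

\subsection{Inverse bipartite perfect matching problem with two weight functions}

With two weight functions no odd cycles are needed. One function enforces the pairs of a covering scheme and the other enforces the blocks.

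\begin{thm}\label{thm:bipartite}
The inverse perfect matching problem with two $0$-$1$ weight functions is universal on bipartite graphs of maximum degree at most $4$.
\end{thm}

\begin{proof}
Take the scheme of Lemma~\ref{lem:scheme}. Form a digraph on $U$ by placing a directed cycle on each pair and on each block. Arcs of pairs are of \emph{type} $1$ and arcs of blocks are of type $2$. The bipartite graph has vertices $e'$ and $e''$ for $e\in U$. The matching $M$ consists of the edges $e'e''$, which we identify with the elements of $U$, and each arc $ef$ gives a further edge $e''f'$. Alternating cycles then correspond to directed cycles. Every element lies in at most two pairs and in one block, so all degrees are at most $4$.

Under $w_i$, the edges of type $i$ have weight $0$ and the edges of the other type have weight $1$. On $M$, let $w_1(u_j)=1$ and $w_1(v_j)=0$. In each block $R$, let $w_2$ be $1$ on $\rho(R)$ of the elements and $0$ on the rest.

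We check the conditions of Lemma~\ref{lem:criterion}. Switching $M$ along the cycle of a pair decreases $w_1$ by $1$, and switching along the cycle of a block $R$ decreases $w_2$ by $\rho(R)$. This proves (b). It also proves (a), with $S_1$ the union of the alternating cycles of the pairs $\{u_j,v_j\}$ and $S_2$ the union of those of the blocks.

For (c), let $q$ be a solution of the scheme, fix $i$, and put $\gamma(e)=q(e)-w_i(e)\in[-1,1]$ for $e\in U$. We claim that the sum of $\gamma$ is $0$ on the vertices of any directed cycle of type $i$, and at least $-1$ on the vertices of any directed path of type $i$. For $i=1$ this holds because $\gamma$ takes opposite values on the two elements of each pair, by~\eqref{eq:tight} and the last assertion of Lemma~\ref{lem:scheme}. For $i=2$, the sum over a block is $0$ by~\eqref{eq:tight}, and a path of type $2$ visits one element of a block, all but one, or all of them.

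Now let $C$ be a directed cycle with $t$ arcs that are not of type $i$. The left-hand side of~\eqref{eq:cycle} is $t+\gamma(V(C))$. This is zero if $t=0$. Otherwise deleting the $t$ arcs leaves $t$ paths of type $i$, so it is nonnegative.
\end{proof}

\section{Inverse shortest path problem}\label{sec:path}

For paths and arborescences we first turn the scheme of Lemma~\ref{lem:scheme} into two acyclic networks with arc lengths $\ell$. Each has a \emph{spine}, which is a directed path from its source to its sink.

The network $D_1$ has vertex set $U\cup\{a_0,\dots,a_N\}$ and spine $a_0,\dots,a_N$, each arc of which has length $1$. For $j\in[N]$ it contains the path $a_{j-1},u_j,v_j,a_j$ with arcs of length $0$, and for each link $j$ it contains the arc $u_jv_{j+1}$ of length $1$. The network $D_2$ has vertex set $U\cup\{b_0,\dots,b_m\}$ and spine $b_0,\dots,b_m$, where $b_{j-1}b_j$ has length $\rho(R_j)$. For $j\in[m]$ it contains a path from $b_{j-1}$ through the elements of $R_j$ to $b_j$, with arcs of length $0$. Both spines have length $N$. A \emph{route} of $D_i$ is a directed path from its source to its sink, and $U(\Pi)$ denotes the set of elements of $U$ on a route $\Pi$.

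\begin{lem}\label{lem:routes}
The networks have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each $D_i$ has a route $\Pi_i$ with $U(\Pi_i)=U$ and $\ell(\Pi_i)=0$.
\item For each pair or block $R$, one of the networks has a route $\Pi$ with $U(\Pi)=R$ and $\ell(\Pi)=N-\rho(R)$.
\item If $q$ is a solution of the scheme, then $\ell(\Pi)+q(U(\Pi))\geq N$ for every route $\Pi$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a directed path a detour if its ends are on the spine and its inner vertices form a nonempty subset $R$ of $U$. The sets $R$ arising from detours are exactly the pairs in $D_1$ and exactly the blocks in $D_2$. In each case the detour is shorter by $\rho(R)$ than the part of the spine between its ends. Taking one detour gives (ii). Taking the detours of all pairs $\{u_j,v_j\}$, or those of all blocks, gives (i). Every route consists of spine arcs and detours, so (iii) follows from $q(R)\geq\rho(R)$.
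\end{proof}

\begin{thm}\label{thm:path}
The inverse shortest $s$-$t$ path problem in digraphs with two nonnegative integral weight functions, bounded by the number of arcs, is universal.
\end{thm}

\begin{proof}
Take the union of $D_1$ and $D_2$, identify $a_N$ with $b_0$, and set $s=a_0$ and $t=b_m$. Split each $e\in U$ into an arc $e'e''$, so that the arcs that entered $e$ now enter $e'$ and those that left $e$ now leave $e''$. We identify $e$ with this arc. The input path $P$ is the concatenation of the two spines.

The function $w_i$ equals $\ell$ on the arcs of $D_i$. It is $0$ on $U$ and on the spine of the other network, and it is $N$ on the remaining arcs of the other network. Thus $w_i(P)=N$.

A route $\Pi$ of $D_i$, together with the other spine, gives an $s$-$t$ path $P_\Pi$ with
\[
w_i(P)-w_i(P_\Pi)=N-\ell(\Pi)\qquad\text{and}\qquad(P\sd P_\Pi)\cap U=U(\Pi).
\]
The set $P\sd P_\Pi$ consists of elements of $U$ and arcs of $D_i$. Hence conditions (a) and (b) of Lemma~\ref{lem:criterion} follow from (i) and (ii), with $S_i=P\sd P_{\Pi_i}$.

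For (c), let $q$ be a solution of the scheme, extended by zeros. As $U\cap P=\emptyset$, the modified weights are $w_i+q\geq0$, and $P$ still has weight $N$. An $s$-$t$ path using a non-spine arc of the other network has weight at least $N$. Every other $s$-$t$ path is $P_\Pi$ for a route $\Pi$ of $D_i$, and has weight at least $N$ by (iii).
\end{proof}

\begin{rem}
The covers of value $N$ in this proof only increase weights. The theorem therefore remains true if the modified weights are required to be conservative, or to be nonnegative.
\end{rem}

\section{Inverse arborescence problem}\label{sec:arb}

We use the same two networks. This time the input solution has one expensive arc for each weight function, and a whole route is needed to replace it.

\begin{thm}\label{thm:arb}
The inverse arborescence problem with two nonnegative integral weight functions, bounded by the number of arcs, is universal.
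\end{thm}

\begin{proof}
Take the union of $D_1$ and $D_2$, identify their sources to form the root $r$, and denote the sink of $D_i$ by $h_i$. The input arborescence $F$ consists of new arcs: $rh_1$, $h_1h_2$, and $h_2z$ for every vertex $z\notin\{r,h_1,h_2\}$. We identify $e\in U$ with the arc $h_2e$.

The function $w_i$ equals $\ell$ on the arcs of $D_i$ and $N$ on the arcs of the other network. It is $N$ on the arc of $F$ entering $h_i$, and $0$ on the rest of $F$.

For a route $\Pi$ of $D_i$, let $F_\Pi$ arise from $F$ by deleting the arcs that enter the vertices of $\Pi$ and adding the arcs of $\Pi$. In $F_\Pi$ both $h_1$ and $h_2$ are reachable from $r$, and hence so is every vertex. Thus $F_\Pi$ is an $r$-arborescence, and
\[
w_i(F)-w_i(F_\Pi)=N-\ell(\Pi)\qquad\text{and}\qquad(F\sd F_\Pi)\cap U=U(\Pi).
\]
The two networks share only $r$ and the vertices in $U$. So conditions (a) and (b) of Lemma~\ref{lem:criterion} follow from Lemma~\ref{lem:routes}, with $S_i=F\sd F_{\Pi_i}$.

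For (c), let $q$ be a solution of the scheme, extended by zeros, and let $F'$ be an $r$-arborescence. We have to show that
\[
w_i(F'-F)+q(F-F')\geq w_i(F-F').
\]
If $F'$ contains the arc of $F$ entering $h_i$, then the right-hand side is $0$. Otherwise it is $N$, and we consider the path $\Pi$ from $r$ to $h_i$ in $F'$. If $\Pi$ uses an arc of the other network, then this arc alone contributes $N$. Assume that it does not.

We claim that $\Pi$ uses no arc of $F$. If $i=1$, then $rh_1\notin F'$, and $h_2$ is not on $\Pi$, because it could only be entered from $h_1$, where $\Pi$ ends. If $i=2$, then $h_1h_2\notin F'$; this is the only arc leaving $h_1$, so $h_1$ is not on $\Pi$, and $\Pi$ ends at $h_2$. The claim follows in both cases. Hence $\Pi$ is a route of $D_i$ contained in $F'-F$, and $U(\Pi)\subseteq F-F'$. By Lemma~\ref{lem:routes}(iii), the left-hand side is at least $\ell(\Pi)+q(U(\Pi))\geq N$.
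\end{proof}

\section{Complexity consequences}\label{sec:cons}

\begin{cor}\label{cor:main}
The following hold for each of the problems in Theorems~\ref{thm:matching}, \ref{thm:bipartite}, \ref{thm:path} and~\ref{thm:arb}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Deciding whether an integral system $Ax=b$, $x\geq0$ of size $L$ is solvable reduces in $O(L)$ time to deciding whether $\opt(I)\leq N$. If it is solvable, a solution is obtained from any optimal deviation vector by selecting coordinates and multiplying them by a common factor.
\item There are arbitrarily large instances whose optimal deviation vector is unique and has a coordinate with denominator $2^{\Omega(|S|)}$.
\item Deciding whether $\opt(I)\leq N$ is P-complete under logarithmic space reductions.
\end{enumerate}
For the three problems with two weight functions, it is moreover strongly NP-hard to find an integral feasible deviation vector of minimum $\ell_1$-norm.
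\end{cor}

\begin{proof}
Every subdeterminant of $(A\,|\,b)$ has absolute value at most $\prod_a(1+|a|)\leq2^L$, where $a$ runs over the entries. By Cramer's rule, a solvable system has a solution with entries at most $2^L$. Consider the equations $\tau_0=1$, $2\tau_j=\tau_{j-1}$ for $j\in[L]$, and $Ax=\tau_Lb$, with all variables in $[0,1]$. This system has size $O(L)$ and is solvable exactly when the original one is, in which case $2^Lx$ solves the original one. Representing it proves (a). Representing only the equations on $\tau_0,\dots,\tau_L$ proves (b).

The problems in (c) are in P by Theorem~\ref{thm:strong}; for paths, where the modified weights are required to be conservative, we use the linear program of~\cite{BMV} instead. For hardness we follow the usual proof that linear programming is P-hard (see~\cite{DLR,GHR}). Given a Boolean circuit and an input, take a variable in $[0,1]$ for each gate, fix the input variables, and fix the output variable to $1$. Express $z=\neg x$ by $x+z=1$, and express $z=x\wedge y$ by $z+s=x$, $z+s'=y$ and $x+y+s''=1+z$, with new variables $s,s',s''\in[0,1]$. The system is solvable if and only if the circuit accepts. Its rows have bounded size, and on such systems our constructions use only local replacements and counting, so they work in logarithmic space.

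Finally, it is NP-complete to decide whether a system of equations of the form $x_a+x_b+x_c=1$ has a $0$-$1$ solution~\cite{Schaefer}. We may assume that every variable occurs. Such a system already has the form produced by the first step in the proof of Lemma~\ref{lem:scheme}, so we apply only the second step. Every coordinate of a solution of the resulting scheme is of the form $x_j$ or $1-x_j$. By Lemma~\ref{lem:criterion}, the instances of Theorems~\ref{thm:bipartite}, \ref{thm:path} and~\ref{thm:arb} then have an integral feasible deviation vector of norm at most $N$ if and only if the system has a $0$-$1$ solution.
\end{proof}

\begin{rem}
A minimum weight perfect matching for the weights of Theorem~\ref{thm:matching} can be found in RNC~\cite{MVV}. So, unless $\mathrm{P}\subseteq\mathrm{RNC}$, the inverse problem is harder to parallelize than the problem that it inverts. Note also that Theorem~\ref{thm:strong} and Corollary~\ref{cor:main} do not combine into a strongly polynomial algorithm for linear programming, since the number of edges in our instances is proportional to the number of bits of the system.
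\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{AO} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49(5):771--783, 2001.

\bibitem{BKK} K.~B\'erczi, N.~Kakimura, and Y.~Kobayashi. Market pricing for matroid rank valuations. \emph{SIAM Journal on Discrete Mathematics}, 35(4):2662--2678, 2021.

\bibitem{BMV} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Inverse optimization problems with multiple weight functions. arXiv:2201.03078, 2022.

\bibitem{BMV2} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411, 2023.

\bibitem{BMS} K.~B\'erczi, M.~Mendoza-Cadena, and J.~Soto. Subset-constrained inverse matroid optimization. arXiv:2507.00930, 2025.

\bibitem{CL} M.~Cai and Y.~Li. Inverse matroid intersection problem. \emph{Mathematical Methods of Operations Research}, 45:235--243, 1997.

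\bibitem{CEFF} V.~Cohen-Addad, A.~Eden, M.~Feldman, and A.~Fiat. The invisible hand of dynamic market pricing. In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2016.

\bibitem{DO} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization}, 17(3):806--821, 2006.

\bibitem{DKZ} M.~Ding, R.~Kyng, and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

\bibitem{DLR} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8(2):96--97, 1979.

\bibitem{FH} A.~Frank and G.~Hajdu. A simple algorithm and min-max formula for the inverse arborescence problem. \emph{Discrete Applied Mathematics}, 295:85--93, 2021.

\bibitem{FM} A.~Frank and K.~Murota. A discrete convex min-max formula for box-TDI polyhedra. \emph{Mathematics of Operations Research}, 47(2), 2022.

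\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1):49--65, 1987.

\bibitem{GHR} R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Heu} C.~Heuberger. Inverse combinatorial optimization: a survey on problems, methods, and results. \emph{Journal of Combinatorial Optimization}, 8(3):329--361, 2004.

\bibitem{Itai} A.~Itai. Two-commodity flow. \emph{Journal of the ACM}, 25(4):596--611, 1978.

\bibitem{LZ} Z.~Liu and J.~Zhang. On inverse problems of optimum perfect matching. \emph{Journal of Combinatorial Optimization}, 7(3):215--228, 2003.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

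\bibitem{PW} D.~Pr\r{u}\v{s}a and T.~Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. \emph{SIAM Journal on Optimization}, 29(3):1745--1771, 2019.

\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
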